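# Chaos and universal dynamics of currents in multiregion recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiregion model of Clark and Beiran, $R$ regions communicate through rank-one connections with Gaussian loadings, giving $R^2$ currents coupled through only $R$ gains. Fixed points, continuous attractors and limit cycles of these currents have been found, but chaos has not. We determine how much further the model can go, working in the mean-field limit without disorder. Two regions, the minimum possible, produce a Lorenz attractor. With $R$ regions, a return map of the currents can approximate, to any $C^1$ accuracy, every smooth orientation-preserving embedding of a cube into its interior, in any dimension up to $R^2-181^2$. Dimension $R^2$ is impossible. For $R\ge94$, the same holds up to dimension $R(R-1)/2-177$ for interactions arbitrarily close to a symmetric tensor with balanced direct and indirect self-interactions. Near that tensor, dimension $R(R+1)/2$ is impossible. As a consequence, the unconstrained model has hyperbolic attractors with $R^2-O(1)$ positive Lyapunov exponents. The return-map constructions persist in large finite networks with sufficiently weak disorder. They give no bound on the return time or on the precision required of the couplings.

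## 1 Introduction

Cortical areas appear to exchange signals through low-dimensional communication subspaces [2]. Such bottlenecks allow selective routing, but they might also limit the collective dynamics that a set of areas can produce.

Clark and Beiran [1], building on the theory of low-rank networks [3], introduced a model in which this question can be posed exactly. Each ordered pair of regions is joined by a rank-one matrix, and the signals on these connections, called currents, obey closed equations. For a class of symmetric effective interactions, they found fixed points and continuous attractors of dimension up to $R(R-3)/2$. For asymmetric interactions, they also found limit cycles. They reported no chaotic currents, and suggested mixtures of Gaussians as a way to obtain them. There is a natural reason to expect a limitation, since the only nonlinearity in a region is one gain shared by all of its outputs.

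We show that, for large $R$, this constraint costs only a bounded number of dimensions. Three results are proved for the disorder-free mean-field equations.

**Key result 1:** Two regions suffice for chaos. We give explicit interactions for which the currents have a Lorenz attractor.

**Key result 2:** All but a bounded number of the $R^2$ currents can carry prescribed dynamics. Sampled once per cycle of an internally generated rhythm, they can follow any smooth orientation-preserving embedding of a cube into its interior, to any accuracy. The number of regions needed in dimension $d$ is $\sqrt d+O(1)$, regardless of the accuracy.

**Key result 3:** Approximate symmetry does not imply simple dynamics. Arbitrarily close to a balanced symmetric tensor from the family studied in [1], the same universality holds with $\sqrt{2d}+O(1)$ regions. This number is also necessary near that tensor.

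The main text states the results and describes the mechanisms. The Appendix contains the proofs.

## 2 Multiregion Network Model

### 2.1 Dynamics and Connectivity

The model of [1] has $R$ regions of $N$ neurons, with

$$\dot x_i^\mu=-x_i^\mu+\sum_{\nu,j}\Big(\delta^{\mu\nu}\chi^\mu_{ij}+\frac1N m_i^{\mu\nu}n_j^{\mu\nu}\Big)\phi(x_j^\nu),\qquad \phi(x)=\operatorname{erf}(\sqrt\pi x/2).\tag{1}$$

The disorder $\chi^\mu_{ij}$ has independent $\mathcal N(0,(g^\mu)^2/N)$ entries. The loadings are zero-mean Gaussian and independent across neurons, with

$$\langle m_i^{\mu\nu}m_i^{\mu\rho}\rangle=\delta^{\nu\rho},\qquad \langle n_i^{\mu\nu}m_i^{\nu\rho}\rangle=T^{\mu\nu\rho}.$$

Every real tensor $T$ can occur, as one sees by taking $n_i^{\mu\nu}=\sum_\rho T^{\mu\nu\rho}m_i^{\nu\rho}$.

### 2.2 Currents

For $g^\mu=0$ and $N\to\infty$, the current $S^{\mu\nu}$ from region $\nu$ to region $\mu$ obeys

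$$\dot S^{\mu\nu}=-S^{\mu\nu}+\psi(A^\nu)\sum_\rho T^{\mu\nu\rho}S^{\nu\rho},\qquad A^\nu=\sum_\rho(S^{\nu\rho})^2,\qquad \psi(A)=\Big(1+\frac{\pi A}2\Big)^{-1/2}.\tag{2}$$

We call $\psi^\nu=\psi(A^\nu)$ the gain of region $\nu$, and $(\hat TS)^{\mu\nu}=\sum_\rho T^{\mu\nu\rho}S^{\nu\rho}$ the linear drive to $S^{\mu\nu}$. Choosing $T$ amounts to choosing, for each current leaving a region, a linear function of the currents entering it.

### 2.3 Emulation

Let $Q=[-1,1]^d$. A **target** of dimension $d$ is a smooth orientation-preserving embedding $f$ of a neighborhood of $Q$ into $\mathbb R^d$, with $f(Q)\subset\operatorname{int}Q$. An example is the time-one map of any flow that points inward along $\partial Q$.

A vector field **$\varepsilon$-emulates $f$ with period $\tau$** if it has a smoothly embedded transverse hypersurface $\Sigma$ with the following properties.

- $\Sigma$ has coordinates $(z,w)\in Q\times W$, where $W$ is the closed unit ball of a finite-dimensional normed space.
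- Every trajectory starting in $\Sigma$ returns to $\Sigma$, and its first return is in the interior.
- The first-return map $P$ and return time $t_\Sigma$ are smooth and satisfy

$$\|P(z,w)-(f(z),0)\|_{C^1}<\varepsilon,\qquad \|t_\Sigma/\tau-1\|_{C^1}<\varepsilon.$$

Products carry the maximum norm, and the $C^1$ norm is the larger of the sup norms of a map and its derivative. Since $P$ maps $\Sigma$ into itself, the approximation holds on every cycle, for all time. In our constructions, $z$ is always a linear readout of the currents.

## 3 Chaos in Two Regions

For $R=1$, Eq. 2 is one-dimensional and cannot be chaotic. For $R=2$, the case surveyed numerically in [1], set

$$a=1+\tfrac43\delta,\qquad h=2-11\delta,\qquad k=1-11\delta-270\delta^2,\qquad \kappa=\sqrt{26/15},$$

and choose the linear drives

$$\begin{aligned}(\hat TS)^{11}&=aS^{11},&(\hat TS)^{12}&=\kappa(hS^{22}-kS^{21}),\\(\hat TS)^{21}&=(a/\kappa)S^{12},&(\hat TS)^{22}&=hS^{22}-kS^{21}.\end{aligned}\tag{3}$$

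**Theorem 1.** *For every sufficiently small $\delta>0$, Eq. 2 has a Lorenz attractor for all tensors in a neighborhood of Eq. 3. The matrix $\hat T$ has just one eigenvalue with real part above one, and this eigenvalue is real.*

Region 1 is barely able to excite itself, so its self-current adapts slowly to the input from region 2. This adaptation and a two-dimensional loop between the regions supply the three Lorenz variables (Appendix A.1). In [1], a real leading eigenvalue typically led to fixed points. Theorem 1 shows that this tendency has an open set of exceptions.

## 4 Unconstrained Effective Interactions

**Theorem 2.** *Let $R^2\ge d+181^2$. For every target $f$ of dimension $d$ and all $\varepsilon,\tau_0>0$, there is a tensor $T$ for which Eq. 2 $\varepsilon$-emulates $f$ with a period of at least $\tau_0$. Each coordinate $z_j$ is a constant multiple of one current.*

A hypersurface in current space has dimension $R^2-1$, so $R^2\ge d+1$ is necessary. The least number of regions that can emulate all $d$-dimensional targets therefore lies between

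$$\big\lceil\sqrt{d+1}\,\big\rceil\quad\text{and}\quad\big\lceil\sqrt{d+181^2}\,\big\rceil.$$

These bounds differ by at most one for large $d$, and they coincide for a set of $d$ of density one.

The construction separates storage from nonlinearity. A fixed group of regions forms a *processor*. All other currents form a single feedforward chain that visits each region many times. The chain carries weak signals, which have almost no effect on the gains and so do not interfere with one another.

The processor writes to the start of the chain, reads from its end, and acts nonlinearly on one stored variable. Suitable sequences of these operations approximate any target (Appendix A.3). The processor also generates the required sequence, as a stable periodic pattern. The complexity of this pattern is held in the values of a few real parameters, so the processor does not grow with $d$ or $1/\varepsilon$ (Appendices A.4–A.6).

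## 5 Nearly Symmetric Effective Interactions

### 5.1 Dynamics on the Continuous Attractor

Symmetry of $\hat T$ means $T^{\mu\nu\rho}=\delta^{\mu\rho}c^{\mu\nu}$ with $c^{\mu\nu}=c^{\nu\mu}$. Consider the *balanced* tensor

$$T_c^{\mu\nu\rho}=c\,\delta^{\mu\rho},\qquad c>1.$$

In the notation of [1], it has $a^\mu=b^\mu=c$, so every region is at the boundary between routing and non-routing. Every symmetric matrix $S$ with squared row norms $A=2(c^2-1)/\pi$ is a fixed point. Near $S=\sqrt A\,I$, these fixed points form an attracting manifold of dimension $R(R-1)/2$.

A small change of tensor produces a slow drift along this manifold. The processor and chain can both be built into that drift (Appendix A.7).

**Theorem 3.** *Let $c>1$, $R\ge94$ and $R(R-1)/2\ge d+177$. For every target $f$ of dimension $d$ and all $\varepsilon,\tau_0>0$, every neighborhood of $T_c$ contains a tensor for which Eq. 2 $\varepsilon$-emulates $f$ with a period of at least $\tau_0$. Each $z_j$ is a constant multiple of a sum $S^{\mu\nu}+S^{\nu\mu}$.*

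### 5.2 A Matching Bound

Near symmetry, about half of the directions in current space must contract (Appendix A.8).

**Theorem 4.** *Let $T_*$ be a symmetric tensor with all $c^{\mu\nu}\ne0$. For every $T$ in some neighborhood of $T_*$, each ergodic invariant probability measure of Eq. 2 has at most $R(R+1)/2$ Lyapunov exponents greater than $-1$.*

If a target has a hyperbolic repelling fixed point, an accurate emulation has a periodic orbit with $d+1$ nonnegative exponents. Near $T_c$, this requires $R(R+1)/2\ge d+1$. For large $d$, Theorem 3 is thus within two regions of optimal.

## 6 Attractors, Finite Networks and Disorder

Because emulation controls derivatives, it transfers hyperbolic attractors from the target to the network. It also survives small perturbations of the equations (Appendix A.9).

**Corollary 5.** *Let $d\ge3$, and let $R$ satisfy the hypothesis of Theorem 2 or Theorem 3. For a nonempty open set of tensors, Eq. 2 has a uniformly hyperbolic attracting set with $d-2$ unstable directions. For every $M$, there is also a nonempty open set of tensors with at least $M$ stable limit cycles. In the setting of Theorem 3, these open sets meet every neighborhood of $T_c$.*

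The largest possible number of positive Lyapunov exponents on an attractor of the currents is therefore $R^2-O(1)$. Arbitrarily near $T_c$, it is $R^2/2+O(R)$.

**Corollary 6.** *Take a tensor supplied by Theorem 2 or 3, with $\varepsilon<1/2$ and $\tau_0$ sufficiently large in terms of $\varepsilon$. There is $g_0>0$, independent of $N$, such that if all $g^\mu\le g_0$, the finite network in Eq. 1 $\varepsilon$-emulates $f$ with probability tending to one as $N\to\infty$.*

## 7 Discussion

The closest earlier result is the universality theorem of Beiran et al. [4] for low-rank networks with Gaussian-mixture loadings and a constant input. It approximates the vector field itself, which is a stronger notion than ours, but it places no bound on the number of populations. Here each region is one zero-mean Gaussian population, each block has rank one, and there is no input. The number of regions is independent of the accuracy and is optimal up to an additive constant.

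Several ingredients come from other fields. Appendix A.3 uses the enlargement method of Jurdjevic and Kupka [9], and is close to work on universal interpolation and approximation by controlled flows [10–12]. The pattern generator adapts Boshernitzan's universal formulae [13]. Its use of irrational windings also follows fixed-size approximation results for feedforward networks [14, 15]. Realizing prescribed dynamics on slow manifolds is an established method [16], as are deriving Lorenz attractors from degenerate equilibria [17] and bounding exponents with monotone quadratic forms [19]. Our contribution is to fit such a system into the constraints of Eq. 2 while losing only a bounded number of dimensions, both in the full current space and on the continuous attractor. Chaos under arbitrarily weak nonreciprocity has also been reported in a different, high-dimensional random model [18].

These results concern what the model can do, and say nothing about typical or learned tensors. The open sets involved may be extremely small. Theorem 2 uses very large couplings, while Theorem 3 uses bounded couplings but slow, weak signals. Trajectories need not resemble the target between returns, and we do not control basins of attraction away from the trajectories of $\Sigma$. The constants are not optimized. We leave open the effect of strong disorder, and whether Theorem 3 extends to the strict routing regime $a^\mu<b^\mu$.

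## Appendix

### A.1 Proof of Theorem 1

Put $(x,y,u,v)=\frac{\sqrt\pi}2(S^{11},S^{12},S^{21},S^{22})$. By Eq. 3, $y-\kappa v$ decays exactly as $e^{-t}$. On the invariant hyperplane $y=\kappa v$,

$$\dot x=(a\psi^1-1)x,\qquad \dot u=-u+a\psi^1v,\qquad \dot v=-v+\psi^2\,(hv-ku),$$

where the two gains are $\psi^1=(1+2x^2+2\kappa^2v^2)^{-1/2}$ and $\psi^2=(1+2u^2+2v^2)^{-1/2}$.

For $x>0$, introduce coordinates $X,Y,G$ by

$$u=\delta X,\qquad v=\delta X+\delta^2Y,\qquad a\psi^1=1+\delta^2G.$$

All remainders below are uniform, together with their derivatives, on compact sets of $(X,Y,G)$. The definition of $G$ reads

$$a^2(1+\delta^2G)^{-2}=1+2x^2+2\kappa^2v^2.\tag{4}$$

Hence $2x^2=\frac83\delta+O(\delta^2)$, and the coordinates are valid on any given compact set when $\delta$ is small. The gain of region 2 is $1-2\delta^2X^2+O(\delta^3)$, so

$$\begin{aligned}\dot x&=\delta^2Gx,\\ \dot u&=\delta^2Y+\delta^3GX+O(\delta^4),\\ \dot v&=\delta^2Y+\delta^3(270X-11Y-2X^3)+O(\delta^4).\end{aligned}$$

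Let a prime denote differentiation with respect to $\delta t$. Using these expressions and differentiating Eq. 4, we obtain, up to $O(\delta)$,

$$X'=Y,\qquad Y'=270X-11Y-X(G+2X^2),\qquad G'=-\tfrac83G-\tfrac{52}{15}XY.$$

Set $\xi_1=\sqrt{8/15}\,X$, $\xi_2=\sqrt{8/15}\,(X+Y/10)$ and $\xi_3=(G+2X^2)/10$. The limiting equations become

$$\xi_1'=10(\xi_2-\xi_1),\qquad \xi_2'=28\xi_1-\xi_2-\xi_1\xi_3,\qquad \xi_3'=\xi_1\xi_2-\tfrac83\xi_3.$$

These are the Lorenz equations at the classical parameters. By Tucker's theorem [5], they have a Lorenz attractor, and so does every sufficiently $C^2$-close vector field. The attractor is transitive and singular-hyperbolic, and it carries a physical measure with a positive Lyapunov exponent (see also [6, 7]). This applies to our system for small $\delta$.

In the slow time, the hyperplane attracts at rate $1/\delta$, while tangential rates stay bounded. A compact piece containing a neighborhood of the attractor is therefore normally hyperbolic to any fixed order when $\delta$ is small. It persists under small changes of $T$, with a $C^2$-close induced field [20], and so does the attractor.

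Finally, the eigenvalues of $\hat T$ are $a$, $0$ and the roots of $\lambda^2-h\lambda+ak$. The discriminant is $-\frac{16}3\delta+O(\delta^2)<0$, so both roots have real part $h/2<1$. The spectral assertion follows, and it persists for nearby tensors. ∎

### A.2 Three persistence rules

Fix a target $f$. We may assume that $\varepsilon$ is smaller than both $1/2$ and the distance from $f(Q)$ to $\partial Q$. Below, "emulates" means "$\varepsilon$-emulates $f$." Call a period *long* if $(1+\tau)e^{-\tau/4}<\varepsilon$. All sufficiently large periods are long.

**Lemma 1.** *Suppose that $\dot x=F_0(x)$ emulates. Let $\mathcal N$ be a compact neighborhood of the trajectories from $\Sigma$ to their first return. Then each of the following smooth systems emulates, with the same period and with $z$ the same function of $x$.*

*(a) Any field sufficiently $C^1$-close to $F_0$ on $\mathcal N$.*

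*(b) The system $\dot x=F(x,y,\eta)$, $\eta\dot y=H(x,y,\eta)$, for all small $\eta>0$. Here we assume that $H(x,y,0)=0$ has a smooth root $y=h(x)$ near $\mathcal N$, that all eigenvalues of $\partial_yH(x,h(x),0)$ have negative real part, and that $F(x,h(x),0)=F_0(x)$.*

*(c) The system $\dot x=F(x,y)$, $\dot y=H(y)$. Here we assume that the period is long, $F(x,0)=F_0(x)$, $H(0)=0$, and $DH(0)=-\Lambda$ with $\Lambda$ diagonal and its entries in $[1/2,1]$.*

*Proof.* (a) Flows depend continuously on the field in $C^1$. By transversality and the implicit function theorem, so do the return time and return map. No earlier return appears, because the original trajectories stay a positive distance from $\Sigma$ outside short transverse segments at their two ends.

(b) We use Fenichel's normal form [21, 22]. Near the graph of $h$, there are coordinates $(\xi,\zeta)$ of any prescribed finite smoothness, jointly in the state and in $\eta\ge0$. They equal $(x,y-h(x))$ at $\eta=0$. In these coordinates, $\xi$ obeys an autonomous equation that tends to $F_0$ in $C^1$. The variable $\zeta(t)$ and its first derivatives with respect to initial data are $O(e^{-\alpha t/\eta})$ for some $\alpha>0$, and $\dot\zeta=O(|\zeta|/\eta)$.

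Let $\Phi_t$ be the flow of $F_0$. It follows that the full flow converges to $(\Phi_t(x),h(\Phi_t(x)))$ in $C^1$, jointly in time and initial data, on the relevant time intervals bounded away from zero. Take the section

$$\{(x,h(x)+\varrho\tilde y):x\in\Sigma,\ |\tilde y|\le1\},$$

with $\varrho$ fixed and small enough that $\dot x$ stays transverse to $\Sigma$ during the initial transient. As in (a), the first-return time tends to $t_\Sigma(x)$ and the first-return map tends to $(P(x),0)$, both in $C^1$.

(c) Put $y=\varrho\tilde y$. As $\varrho\to0$, the field converges in $C^1$ on compact sets to the product of $F_0$ and $-\Lambda\tilde y$. On $\Sigma\times\{|\tilde y|\le1\}$, the product has return map $(P(x),e^{-\Lambda t_\Sigma(x)}\tilde y)$. The second component has $C^1$ norm at most $(1+\tau)e^{-\tau/4}<\varepsilon$. Now apply (a). ∎

### A.3 Steering a feedforward chain

For $d\ge4$, consider the following system with four inputs $u_k(t)$:

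$$\dot z_1=u_1+u_2z_1^2+u_3z_d,\qquad \dot z_2=-z_2+u_4z_1,\qquad \dot z_j=-z_j+z_{j-1}\quad(3\le j\le d).\tag{5}$$

**Lemma 2.** *For every $\tau_0$, each target is a $C^1(Q)$ limit of flow maps of Eq. 5 with piecewise constant inputs and durations of at least $\tau_0$.*

*Proof.* Call a smooth map on an open set *reachable* if, on every compact subset, it is a $C^1$ limit of such flow maps of any duration. Compositions and local $C^1$ limits of reachable maps are reachable. Let $\mathcal K$ be the set of polynomial fields whose positive-time flow maps are reachable on their domains, and put $\mathfrak g=\mathcal K\cap(-\mathcal K)$.

The Trotter product formula shows that $\mathcal K$ is a convex cone. The commutator product formula shows that $\mathfrak g$ is a Lie algebra. Both formulas converge in $C^1$ on compact subsets of the domain of the limiting flow, as follows by applying them to the variational equations. The cone $\mathcal K$ is closed under limits of bounded degree. It is also invariant under conjugation by any reachable linear map with reachable inverse.

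*Linear fields.* We identify linear fields with matrices, write $E_{ij}$ for the matrix units, and let $B$ be the field of Eq. 5 at zero input. If $V$ is one of the four input fields, then $(B\pm sV)/s\in\mathcal K$ for $s>0$. Letting $s\to\infty$ gives

$$\partial_1,\quad z_1^2\partial_1,\quad E_{1d},\quad E_{21}\ \in\ \mathfrak g.$$

The first row and column of $B$ vanish. Hence, if $j\ge2$ and $E_{j1}\in\mathfrak g$, then for every real $s$,

$$(I-sE_{j1})B(I+sE_{j1})=B+sBE_{j1}\in\mathcal K.$$

Dividing by $|s|$ and letting $s\to\pm\infty$ gives $BE_{j1}\in\mathfrak g$. For $j<d$, we have $BE_{j1}=E_{j+1,1}-E_{j1}$. By induction, $E_{j1}\in\mathfrak g$ for all $j\ge2$.

The same argument works downward from $j=d$, using

$$(I+sE_{1j})B(I-sE_{1j})=B+s(E_{1,j-1}-E_{1j})\qquad(j\ge3).$$

Thus $E_{1j}\in\mathfrak g$ for all $j\ge2$. Together with $[\partial_1,z_1^2\partial_1]=2z_1\partial_1$, these fields generate all linear fields. Consequently every linear map of positive determinant is reachable, and conjugation by it preserves $\mathfrak g$.

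*Polynomial fields.* Write $x=z_1$ and $y=z_2$. By conjugation, $\partial_y$ and $y^2\partial_y$ lie in $\mathfrak g$. The identities

$$\begin{aligned}[x^2\partial_x,x^k\partial_y]&=kx^{k+1}\partial_y,\\ [x^k\partial_y,y^2\partial_y]&=2x^ky\,\partial_y,\\ [y\partial_x,x^k\partial_y]&=kx^{k-1}y\,\partial_y-x^k\partial_x\end{aligned}$$

show in turn that $x^k\partial_y$, $x^ky\,\partial_y$ and $x^k\partial_x$ lie in $\mathfrak g$ for all $k$. By conjugation and linearity, so does $\ell(z)^kv$ for every linear form $\ell$ and constant vector $v$. These fields span all polynomial fields.

*Embeddings.* Let $F$ be an orientation-preserving embedding of a convex open neighborhood of $0$. The maps

$$F_t(z)=tF(0)+\frac{F(tz)-F(0)}t,\qquad F_0=DF(0),$$

form a smooth isotopy of embeddings from $DF(0)$ to $F$. Given a compact set of initial points, cut off the generating field $(\partial_tF_t)\circ F_t^{-1}$ away from their paths. Approximate it in $C^1$ on a large ball, uniformly in $t$, by polynomial fields that are piecewise constant in $t$. Gronwall's inequality then shows that $F$ is reachable.

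Apply this to $F=f\circ e^{-\tau_0B}$, and precede the resulting input by zero input for a time $\tau_0$. ∎

### A.4 Generating the inputs with a system of fixed size

By Lemma 2, fix inputs on an interval $[0,\tau]$, with $\tau\ge\tau_0$ long, whose flow map is within $\varepsilon/4$ of $f$. Let $K>0$ bound these inputs, and put $\omega=2\pi/\tau$.

*A dense family of waveforms.* For $\zeta\in\mathbb C$, $0<r<1$ and $\lambda>0$, define

$$\Pi_r(\zeta)=\frac{1-r^2}{(1-r)^2+r|\zeta-1|^2},\qquad \sigma(\zeta)=\frac1{\lambda+|\zeta-1|^2}.$$

On the unit circle, $\Pi_r$ is the Poisson kernel, which has mean one and concentrates at $1$ as $r\to1$. For a positive integer $m$, set

$$\vartheta(t)=\vartheta_*+\omega\int_0^t\Pi_r(e^{im\omega t'})\,dt'.$$

Then $\vartheta(t+\tau)=\vartheta(t)+2\pi$. As $r\to1$, this function tends to the constant $\vartheta_j=\vartheta_*+(2j+1)\pi/m$ on each interval $(j\tau/m,(j+1)\tau/m)$, for $0\le j<m$.

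Choose $\vartheta_*$ so that the numbers $|e^{i\vartheta_j}-1|^2$ are distinct. A nontrivial rational combination of the numbers $\sigma_j=\sigma(e^{i\vartheta_j})$ is then a nonzero rational function of $\lambda$. For $\lambda$ outside a countable set, the $\sigma_j$ are therefore rationally independent. By Kronecker's theorem, the vectors $(\cos\alpha\sigma_j)_j$, for $\alpha\in\mathbb R$, are dense in $[-1,1]^m$.

Now choose $m$ large, then $\vartheta_*$ and $\lambda$, then $\alpha_1,\dots,\alpha_4$, and finally $r$ close to one. In this way, the four functions

$$K\cos\big(\alpha_k\sigma(e^{i\vartheta(t)})\big)$$

can be made arbitrarily close to the four inputs in $L^1[0,\tau]$. The inputs enter Eq. 5 affinely. By Gronwall's inequality for that equation and its variational equation, we can keep the new flow map within $\varepsilon/2$ of $f$ in $C^1$.

*An equation for the waveforms.* The functions $w_6=e^{im\omega t}$, $w_5=e^{i\vartheta}$ and $w_k=e^{i\alpha_k\sigma(w_5)}$, for $k\le4$, form a $\tau$-periodic solution $\bar w(t)$ of

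$$\dot w_6=i\omega m\,w_6,\qquad \dot w_5=i\omega\Pi_r(w_6)w_5,\qquad \dot w_k=-2i\omega\alpha_k\,\sigma(w_5)^2\,\Pi_r(w_6)\operatorname{Im}(w_5)\,w_k.$$

Write this system as $\dot w=Y(w)$ on $\mathbb C^6$. Couple it to Eq. 5 through $u_k=K\operatorname{Re}w_k$.

*Stabilization.* Add a clock $\xi=e^{i\omega t}$ and a resetting pulse at mid-cycle:

$$\dot w=Y(w)-\frac L\tau\,\Pi_s(-\xi)\,\big(w-\bar w(\tau/2)\big).\tag{6}$$

The substitution

$$w=\bar w(\tau/2)+E(t)v,\qquad E(t)=\exp\Big(-\frac L\tau\int_0^t\Pi_s(-e^{i\omega t'})\,dt'\Big),$$

removes the pulse term. The factor $E$ lies in $[e^{-L},1]$. As $s\to1$, it tends to $1$ before $\tau/2$ and to $e^{-L}$ afterward. The equations for $(z,v)$ therefore converge in $L^1$ in time, and locally in $C^1$ in the state.

Near $Q\times\{\bar w(0)\}$, the time-$\tau$ map thus converges in $C^1$ to a composition of three maps: half a cycle without the pulse, contraction of $w$ toward $\bar w(\tau/2)$ by $e^{-L}$, and another half cycle without the pulse.

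Put $w=\bar w(0)+\varrho\tilde w$ with $|\tilde w|\le1$. As $\varrho\to0$, this composition converges in $C^1$ to

$$(z,\tilde w)\mapsto(\tilde f(z),\,e^{-L}\mathcal M\tilde w).$$

Here $\|\tilde f-f\|_{C^1}<\varepsilon/2$, and $\mathcal M$ is the monodromy matrix of $\bar w$ under $Y$, which does not depend on $L$. Choose $L$ large, then $\varrho$ small, then $s$ close to one. The resulting system emulates, with its section contained in $\{\xi=1\}$.

*Polynomial form.* Replace the clock by

$$\dot\xi=i\omega\xi+\eta^{-1}(1-|\xi|^2)\xi,\qquad\xi\in\mathbb C.$$

Lemma 1(b) applies, with $|\xi|$ as the fast variable. The system now contains three reciprocals $1/\Delta$ of positive quadratic polynomials, arising from $\Pi_r(w_6)$, $\sigma(w_5)$ and $\Pi_s(-\xi)$. Replace each by a new variable obeying $\eta'\dot y=1-\Delta y$, and apply Lemma 1(b) again.

We obtain a polynomial system that emulates. It consists of the chain $z_3,\dots,z_{d-1}$ and 20 real processor variables: $z_1,z_2,z_d$, twelve for $w$, two for $\xi$, and three reciprocals.

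### A.5 Reduction to squares

**Lemma 3.** *Let $p=90$ and $d\ge4$. Every target can be $\varepsilon$-emulated, with an arbitrarily large period, by a system of the form*

$$\begin{aligned}\dot x_k&=\ell_k(x)+\lambda_kv_k+\mathbf 1_{\{k=3\}}z_{d-1}&&(1\le k\le p),\\ \dot v_k&=\Gamma(x_k^2-v_k)&&(1\le k\le p),\\ \dot z_j&=-z_j+z_{j-1}&&(3\le j\le d-1).\end{aligned}\tag{7}$$

*Here the $\ell_k$ are affine, $\Gamma>0$, and $(z_1,z_2,z_d)=(x_1,x_2,x_3)$.*

*Proof.* The processor equations of Appendix A.4 can be evaluated using affine operations, 8 squares and 31 products. The squared quantities are $z_1$, the variable replacing $\sigma$, and the real and imaginary parts of $\xi,w_5,w_6$. The products occur as follows.

| Terms | Products |
|---|---|
| Inputs to $z_1$ and $z_2$ | 3 |
| Rotation of $w_5$ | 2 |
| Rotation of $w_1,\dots,w_4$, including their common factor | 9 |
| Resetting pulse | 12 |
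| Clock | 2 |
| Reciprocals | 3 |

Since $4ab=(a+b)^2-(a-b)^2$, a total of 70 squares suffices.

Suppose inductively that each processor equation is the sum of a term $\lambda_kx_k^2$ and an affine function of $x,q_1,\dots,q_j$, apart from the fixed term $z_{d-1}$. Here $q_i=L_i^2$, and $L_i$ is affine in $x,q_1,\dots,q_{i-1}$. Initially $j=70$. Add one processor variable $y$ obeying

$$\eta\dot y=L_j-y+\lambda y^2,$$

and replace $q_j$ everywhere by $(y-L_j)/\lambda$.

On any compact set, for small $\lambda>0$, the new equation has an attracting root $y=L_j+O(\lambda)$, with the error measured in $C^1$. At this root,

$$(y-L_j)/\lambda=y^2=q_j+O(\lambda).$$

Choose $\lambda$ by Lemma 1(a), and then $\eta$ by Lemma 1(b). The new system emulates and has the inductive form with $j-1$ in place of $j$.

After 70 steps there are 90 processor variables, and the only nonlinear terms are $\lambda_kx_k^2$. Replace each $x_k^2$ by $v_k$ as in Eq. 7, and take $\Gamma$ large by Lemma 1(b). ∎

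### A.6 Proof of Theorem 2

A target can be padded to a higher dimension by taking its product with a small positive multiple of the identity. The extra coordinates can afterward be absorbed into $W$. It therefore suffices to treat

$$d=R^2-(2p+1)^2+3,\qquad R\ge2p+2.$$

Fix a system from Lemma 3 with a long period. Label $2p+1=181$ of the regions by

$$\mathcal P=\{0,1,\dots,p,1',\dots,p'\}.$$

Region $k$ will broadcast $x_k$, region $k'$ will broadcast $v_k$ up to an offset, and region $0$ will broadcast a constant. We use two small parameters, $\delta$ and $\varsigma$.

*The chain.* Consider the connections whose endpoints are not both in $\mathcal P$, including self-connections. They form a strongly connected directed graph in which every vertex has equal in-degree and out-degree. Choose an Euler circuit that starts and ends at region 3. Write its $d-3$ currents, in order, as $\varsigma z_3,\dots,\varsigma z_{d-1}$.

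Give the current $\varsigma z_j$ the linear drive $\varsigma z_{j-1}$, divided by $\psi(1)$ if the current leaves region 0. This is allowed because the preceding current enters the region that this current leaves. For $j=3$, use region 3's copy of $z_2=x_2$, defined next.

*The processor.* For $\mu,\nu\in\mathcal P$, introduce coordinates by

$$S^{\mu\nu}=\kappa^{\mu\nu}(\beta_\nu+y^{\mu\nu}),\qquad y^{\nu\nu}=0.$$

Take $\kappa^{00}=1$, $\kappa^{k'k}=\delta$, and all other $\kappa^{\mu\nu}=\varsigma$. Thus each region $\nu\in\mathcal P$ receives a copy $\beta_\rho+y^{\nu\rho}$ of every $\beta_\rho$. Set

$$\beta_k=x_k,\qquad \beta_{k'}=v_k-C,\qquad C=\frac{4\Gamma}{\pi\delta^2},$$

and define

$$\begin{aligned}D_0&=\beta_0/\psi(1),\\ D_k&=x_k+\ell_k(x)+\lambda_kv_k+\mathbf 1_{\{k=3\}}z_{d-1},\\ D_{k'}&=-C+(1-\Gamma)v_k.\end{aligned}$$

Express each $D_\nu$ in terms of $\beta$, multiply its constant term by $\beta_0$, and evaluate it on region $\nu$'s copies. The result is a linear function of the currents entering $\nu$. For $\nu=3$, this uses the fact that the chain ends there. For every $\mu\in\mathcal P$, give $S^{\mu\nu}$ the linear drive $\kappa^{\mu\nu}D_\nu$.

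This specifies $T$, and Eq. 2 gives exactly

$$\dot\beta_\nu=-\beta_\nu+\psi^\nu D_\nu,\qquad \dot y^{\mu\nu}=-y^{\mu\nu}.$$

*The limits.* In the coordinates $(\beta,y,z)$, the parameter $\varsigma$ appears only in the gains. Let $\varsigma\to0$ at fixed $\delta$. Then, locally in $C^1$,

$$\psi^0\to\psi(\beta_0^2),\qquad \psi^{k'}\to\psi\big(\delta^2(x_k+y^{k'k})^2\big),$$

and all other gains tend to one.

In this limiting system, $(y,\beta_0-1)$ evolves autonomously and has an equilibrium at zero. Its linearization there is diagonal, with decay rates $1$ and $-2\psi'(1)/\psi(1)=\pi/(2+\pi)$. Both rates lie in $[1/2,1]$.

On the invariant set $y=0$, $\beta_0=1$, the equation for $x_k$ is exactly that of Eq. 7. The other equations are

$$\begin{aligned}\dot v_k&=C-v_k+\psi(\delta^2x_k^2)\big(-C+(1-\Gamma)v_k\big)=\Gamma(x_k^2-v_k)+O(\delta^2),\\ \dot z_j&=-z_j+z_{j-1}+O(\delta^2),\end{aligned}$$

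with errors locally in $C^1$. Choose $\delta$ by Lemma 1(a). Restore $(y,\beta_0-1)$ by Lemma 1(c). Finally, choose $\varsigma>0$ by Lemma 1(a). Each of $z_1,\dots,z_d$ is one current divided by $\varsigma$. ∎

### A.7 Proof of Theorem 3

By padding, assume that $d=\binom R2-2p+3$, with $R\ge p+4$. Fix a system from Lemma 3.

*The slow drift.* Let $A=2(c^2-1)/\pi$, and write

$$S=\sqrt A\,s,\qquad q_\nu=\sum_\rho(s^{\nu\rho})^2,\qquad \gamma(q)=c\,\psi(Aq).$$

Then $\gamma(1)=1$ and $\gamma'(1)<0$. Take

$$T^{\mu\nu\rho}=c\,(\delta^{\mu\rho}+\eta\Theta^{\mu\nu\rho}),\qquad \Theta^{\nu\nu\rho}=0,$$

and put $D^{\mu\nu}=\sum_\rho\Theta^{\mu\nu\rho}s^{\nu\rho}$. Near $s=I$, introduce coordinates by

$$s^{\mu\nu}=\bar s_{\mu\nu}+\eta\alpha_{\mu\nu}\quad(\mu\ne\nu),\qquad \gamma(q_\nu)=1+\eta y_\nu,$$

with $\bar s$ symmetric and $\alpha$ antisymmetric. These coordinates determine the positive diagonal entries $s^{\nu\nu}$.

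For the rest of this subsection, a dot denotes differentiation with respect to $\eta t$. Eq. 2 becomes

$$\dot s^{\mu\nu}=V^{\mu\nu}:=-2\alpha_{\mu\nu}+y_\nu s^{\nu\mu}+(1+\eta y_\nu)D^{\mu\nu}.$$

Equivalently,

$$\dot{\bar s}_{\mu\nu}=\frac{V^{\mu\nu}+V^{\nu\mu}}2,\qquad \eta\dot\alpha_{\mu\nu}=\frac{V^{\mu\nu}-V^{\nu\mu}}2,\qquad \eta\dot y_\nu=2\gamma'(q_\nu)\sum_\rho s^{\nu\rho}V^{\nu\rho}.$$

The right-hand sides are smooth at $\eta=0$. There, the diagonal entries of $s$ are

$$s_\nu=\Big(1-\sum_{\rho\ne\nu}\bar s_{\nu\rho}^2\Big)^{1/2},$$

and the fast equations are affine in $(\alpha,y)$. Their linear part depends on $\bar s$ but not on $\Theta$. At $\bar s=0$, it is diagonal with entries $-2$ and $2\gamma'(1)$. The fast equations therefore have a smooth, linearly stable root on a neighborhood of $\bar s=0$ that is independent of $\Theta$.

At this root $V$ is symmetric, and the reduced dynamics satisfy

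$$\dot{\bar s}_{\mu\nu}=F_{\mu\nu}+\tfrac12(y_\mu+y_\nu)\bar s_{\mu\nu},\qquad s_\nu^2y_\nu=-\sum_{\rho\ne\nu}\bar s_{\nu\rho}\,\dot{\bar s}_{\nu\rho},\tag{8}$$

where $F_{\mu\nu}=(D^{\mu\nu}+D^{\nu\mu})/2$.

Regard each $\bar s_{\mu\nu}$ as a variable on the edge $\{\mu,\nu\}$ of the complete graph. By choosing $\Theta$, we can make $F_{\mu\nu}$ any linear combination of $s_\mu$, $s_\nu$ and the variables on edges meeting $\{\mu,\nu\}$. These choices are independent for different edges.

*Placing the variables.* For $1\le k\le p$, set

$$\bar s_{1,k+2}=\delta x_k,\qquad \bar s_{k+2,R}=\delta^2v_k.$$

Since $3\le k+2\le R-2$, this uses neither $\{1,R\}$ nor any edge $\{\mu,\mu+1\}$.

List the remaining $d-3$ edges in groups by their smaller endpoint $\mu=1,\dots,R-1$. Put $\{\mu,\mu+1\}$ last within its group, and then move $\{1,R\}$ to the end of the entire list. Consecutive edges now share a vertex, and the first and last edges both contain vertex 1. Write their variables, in order, as $\delta^2z_3,\dots,\delta^2z_{d-1}$.

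With this placement, every linear term in Eq. 7 couples edges that share a vertex. Vertex $k+2$ meets exactly one edge of scale $\delta$, and vertex $R$ meets none. Hence, locally in $C^1$ in $(x,v,z)$,

$$s_\mu=1+O(\delta^2),\qquad \frac2{\delta^2}(s_R-s_{k+2})=x_k^2+O(\delta^2).\tag{9}$$

For each edge, take the corresponding right-hand side of Eq. 7. Multiply its constant term by $s_\mu$, for an endpoint $\mu$ of that edge. In the equation for $v_k$, replace $x_k^2$ by $2(s_R-s_{k+2})/\delta^2$. Then multiply by the scale of the edge, $\delta$ or $\delta^2$. The result is an admissible choice of $F_{\mu\nu}$.

*The limits.* By Eq. 9, $F=O(\delta)$, and also $\bar s=O(\delta)$. Substituting the first part of Eq. 8 into the second gives a linear system of the form $(I+O(\delta^2))y=O(\delta^2)$. Thus $y=O(\delta^2)$, locally in $C^1$.

In the variables $(x,v,z)$, Eq. 8 therefore converges to Eq. 7 as $\delta\to0$. Fix $\delta$ small enough for Lemma 1(a), and small enough that the relevant trajectories lie where the fast root is stable. This fixes $\Theta$. By Lemma 1(b), the full system emulates for every sufficiently small $\eta>0$.

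As $\eta\to0$, the tensor tends to $T_c$, and the period in the original time is $\tau/\eta$. Each $z_j$ is a multiple of some $\bar s_{\mu\nu}$, as required. ∎

### A.8 Proof of Theorem 4

Write Eq. 2 as $\dot S=-S+\hat TG(S)$, where $G(S)^{\nu\rho}=\psi(A^\nu)S^{\nu\rho}$. The map $G$ is bounded. For $T$ near $T_*$, all invariant probability measures are therefore supported in one closed ball $\mathcal B$.

The derivative $DG$ is symmetric and block diagonal. The eigenvalues of a block are $\psi$ and $\psi+2A\psi'=\psi^3$, so $DG$ is uniformly positive definite on $\mathcal B$.

The symmetric matrix $\hat T_*$ is invertible, and each pair $\mu<\nu$ contributes the eigenvalues $\pm c^{\mu\nu}$. Hence the quadratic form

$$q(\sigma)=\sigma^\top\hat T_*^{-1}\sigma$$

can be positive definite only on subspaces of dimension at most $R(R+1)/2$.

Along a nonzero solution of the variational equation,

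$$\frac d{dt}\big(e^{2t}q(\sigma(t))\big)=2e^{2t}\,\sigma^\top\hat T_*^{-1}\hat T\,DG(S)\,\sigma.$$

For $T$ sufficiently close to $T_*$, this is strictly positive throughout $\mathcal B$.

Now let $\sigma(0)\ne0$ lie in the sum of the Oseledets spaces with exponents greater than $-1$. Then $e^t\sigma(t)\to0$ as $t\to-\infty$, and monotonicity gives $q(\sigma(0))>0$. Thus $q$ is positive definite on that sum, which bounds its dimension. ∎

### A.9 Proofs of the corollaries

*Corollary 5.* Ding, Liu, Wang and Yao [8, Theorem 1.4] proved that, for every $k\ge1$ and every expanding map of the $k$-torus, a compactly supported diffeomorphism of $\mathbb R^{k+2}$ realizes a solenoid attractor derived from that map. This attractor is hyperbolic, with $k$ unstable and two stable directions.

Take $k=d-2$, and rescale so that the support and a neighborhood of the attractor lie in $\frac12Q$. Compose with a diffeomorphism that fixes $\frac12Q$ pointwise and moves $Q$ into its interior. This gives a target $f$.

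Let $U$ be a small compact trapping neighborhood of the attractor, on which its splitting $E^u\oplus E^s$ and an adapted norm are extended continuously. For small $\varepsilon$, the return map $P$ embeds $U\times W$ into its interior. Relative to the splitting

$$E^u\oplus\big(E^s\oplus\mathbb R^{\dim W}\big),$$

the first diagonal block of $DP$ expands and the second contracts. The off-diagonal blocks are arbitrarily small when $U$ and $\varepsilon$ are small. By the cone criterion, $\bigcap_{j\ge0}P^j(U\times W)$ is uniformly hyperbolic with $d-2$ unstable directions. Its trajectories form the required attracting set of the flow.

For the limit cycles, take a target with $M$ hyperbolic attracting fixed points. Near each of them, $P$ is a contraction in an adapted norm, so it has an attracting fixed point. These give $M$ distinct stable limit cycles. In both cases, openness in $T$ follows from Lemma 1(a). ∎

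*Corollary 6.* Use the norm $\|x\|^2=N^{-1}\sum_{\mu,i}(x_i^\mu)^2$, and define $(\mathsf MS)^\mu_i=\sum_\nu m_i^{\mu\nu}S^{\mu\nu}$. With probability tending to one, $\mathsf M$ is nearly an isometry, the empirical fourth moments of the loadings are bounded, and $\|\chi\|\le3g_0$.

Write $x=\mathsf MS+\varrho\zeta$, with $0<\varrho<1$ and $\zeta$ orthogonal to the range of $\mathsf M$. Let $\mathsf M^+$ be the pseudoinverse. Eq. 1 becomes

$$\begin{aligned}\dot S^{\mu\nu}&=-S^{\mu\nu}+\frac1N\sum_in_i^{\mu\nu}\phi(x_i^\nu)+\big(\mathsf M^+\chi\phi(x)\big)^{\mu\nu},\\ \dot\zeta&=-\zeta+\varrho^{-1}(I-\mathsf M\mathsf M^+)\chi\phi(x).\end{aligned}$$

At $\zeta=0$, the empirical average converges in probability to $\psi(A^\nu)(\hat TS)^{\mu\nu}$, in $C^1$ on compact sets of $S$. This follows from the uniform law of large numbers and Gaussian integration by parts.

Allowing $\|\zeta\|\le2$ changes this average by $O(\varrho)$ in $C^1$, by Cauchy–Schwarz and the boundedness of $\phi'$ and $\phi''$. The disorder terms are $O(g_0/\varrho)$ in $C^1$. All implied constants are independent of $N$.

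The field is thus within $O(\varrho+g_0/\varrho)+o(1)$ of the product of Eq. 2 with $\dot\zeta=-\zeta$. That product emulates on $\Sigma\times\{\|\zeta\|\le1\}$, by the computation in Lemma 1(c). Its derivative bounds and transversality constants do not depend on $\dim\zeta$, so neither does the tolerance in Lemma 1(a). Choosing first $\varrho$ and then $g_0$ small completes the proof. ∎

## References

1. D. G. Clark and M. Beiran. Structure of activity in multiregion recurrent neural networks. *PNAS* 122 (2025). arXiv:2402.12188.
2. J. D. Semedo, A. Zandvakili, C. K. Machens, B. M. Yu and A. Kohn. Cortical areas interact through a communication subspace. *Neuron* 102 (2019).
3. F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron* 99 (2018).
4. M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe and S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation* 33 (2021). arXiv:2007.02062.
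5. W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2 (2002).
6. V. Araújo, M. J. Pacifico, E. R. Pujals and M. Viana. Singular-hyperbolic attractors are chaotic. *Trans. Amer. Math. Soc.* 361 (2009).
7. V. Araújo and I. Melbourne. Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. arXiv:1504.04316.
8. F. Ding, Y. Liu, S. Wang and J. Yao. Extending $T^p$ automorphisms over $\mathbb R^{p+2}$ and realizing DE attractors. arXiv:0811.4032.
9. V. Jurdjevic and I. Kupka. Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier* 31 (1981).
10. C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. arXiv:1908.07838.
11. A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
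12. Y. Duan and Y. Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903.
13. M. Boshernitzan. Universal formulae and universal differential equations. *Ann. of Math.* 124 (1986).
14. D. Yarotsky. Elementary superexpressive activations. *ICML* (2021).
15. Z. Shen, H. Yang and S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *J. Mach. Learn. Res.* 23 (2022).
16. S. A. Vakulenko. Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* 5 (2000).
17. A. L. Shil'nikov, L. P. Shil'nikov and D. V. Turaev. Normal forms and Lorenz attractors. *Int. J. Bifurcation and Chaos* 3 (1993).
18. S. Fournier and P. Urbani. Chaos in high-dimensional dynamical systems with tunable non-reciprocity. arXiv:2601.04702.
19. M. P. Wojtkowski. Monotonicity, J-algebra of Potapov and Lyapunov exponents. *Proc. Sympos. Pure Math.* 69 (2001).
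20. N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21 (1971).
21. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31 (1979).
22. C. K. R. T. Jones. Geometric singular perturbation theory. *Lecture Notes in Mathematics* 1609 (1995).
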